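# Cartel-Proof Dynamic Pricing in Competitive Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pricing algorithms are usually judged by their regret, which treats the prices of the rivals as fixed. But rivals who learn also react, and a seller may be able to train them to her advantage. We ask when learning to price is an optimal strategy, for every seller and every cartel, in a Fisher market with replenished supplies. For gross substitutes, we prove that no cartel can earn more than its Walrasian revenue plus the swap regret of the sellers outside it. If the price elasticity is at most $E$, it follows that *every* profile of no-swap-regret algorithms is a strong equilibrium of the $T$-round game up to $o(T)$. We determine the exponent that converts regret into revenue, which is $\Theta(1/(E\log E))$ for a fixed number of sellers. A multiplicative tâtonnement does much better: the total gain of any cartel from any deviation is $O(E(1+W_T))$, where $W_T$ is the variation of the supplies. Finally, we go beyond gross substitutes. In a smooth homothetic market, Walrasian revenues can be learned in a cartel-proof way if and only if additional supply never raises an equilibrium price.

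## 1 Introduction

Many online retailers leave their prices to algorithms. Such an algorithm sees the demand for its own good, knows little about the buyers, and competes with other algorithms in the same position. Nakhe [1] studied this problem for sellers whose limited supply is replenished every round. That work gives regret bounds of order $T^{1/4}$ against an approximation of the best fixed price, and of order $(1+W_T)T^{1/4}$ when supplies change. Both assume a constant price elasticity. Variable elasticities, and revenue guarantees beyond gross substitutes, are left open.

There is also a more basic gap. Regret asks what a seller would have earned at other prices *if her rivals had behaved in the same way*. They would not have, since their algorithms respond to the demand that she leaves them. A seller can overprice for a while, teach her rivals to overprice, and then undercut them. Several sellers can do this together. A regret bound therefore does not tell a seller that running the algorithm is a good way to earn revenue.

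We use a benchmark that does. Let any group of sellers know the whole market, its future, and the algorithms of everybody else, and let it deviate in any way and share the proceeds. We call a profile of algorithms *cartel-proof* if no such group gains more than $o(T)$. The algorithms themselves observe only their own supply and demand.

**Contribution:** Our results fall into three parts.

1. In every gross substitutes market, the revenue of a cartel exceeds its Walrasian revenue by at most the regret of the other sellers for not having *capped* their prices (Theorem 1). The bound has constant one and does not involve the elasticity. With bounded elasticity, every profile of no-swap-regret algorithms is cartel-proof (Corollary 1). The rate that follows from regret bounds alone is slow, and we determine its exponent up to a constant factor for a fixed number of sellers (Theorems 2 and 3).
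2. If the sellers run multiplicative tâtonnement, no cartel gains more than $O(E(1+W_T))$ in total (Theorem 4). The bound depends neither on the horizon nor on the number of sellers, and the elasticity may vary. The rule has no memory and makes no threats.
3. Among smooth homothetic markets, cartel-proof learning of the Walrasian revenues is possible exactly when equilibrium prices are non-increasing in the supplies (Theorem 6). This class strictly contains gross substitutes. Throughout it, a rule that observes only its own sales limits the gain to $O(\sqrt{T(1+W_T)})$ (Theorem 5).

The common idea is that a cartel's excess revenue always shows up in the accounts of the sellers outside it: as regret, as a fall in their prices, or as unsold goods. Each of them can control this quantity alone, without knowing the equilibrium or detecting the cartel.

### Related Work

Tâtonnement converges under gross substitutes [3], does so quickly in discrete time [12, 10], and tracks a drifting equilibrium [11]. These results assume that the sellers obey the rule. Dvijotham, Rabani and Schulman [16] study the same stage game as we do and point out that damped price updates lack a strategic justification. They instead prove convergence for best responses with bounded lookahead. Theorem 4 provides such a justification, against unlimited lookahead. Its part (a) is their contraction argument, and part (b) is new.

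Our benchmark combines policy regret [2], learning equilibrium [7] and strong equilibrium [5]. Nisan et al. [21] show that repeated best response is incentive compatible in a class of dominance-solvable games. Deng, Schneider and Sivan [15] show that a single no-swap-regret learner concedes at most the Stackelberg value. Closest to our first part, Brown, Schneider and Vodrahalli [8] characterize, under a mild condition, the finite two-player games in which all pairs of such learners form an approximate Nash equilibrium: every correlated equilibrium must give both players their Stackelberg values. We prove that gross substitutes markets have the corresponding property for any number of players and for all coalitions. For general games with several learners, Collina et al. [13] construct a particular coordinated profile that one optimizer cannot manipulate. Our learners need no coordination.

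In Bertrand games without supply constraints, external regret permits non-competitive prices [20], while other classes of learners cannot collude in self-play [22]. An optimizer can nevertheless lead even a no-swap-regret learner to high prices [4]. For first-price auctions, see [18] on the robustness of gradient ascent and [17] on the revenue of approximate correlated equilibria.

Several of our tools are borrowed. Theorem 2 is a quantitative form of iterated dominance in the style of [19]. The construction in Theorem 3 resembles the e-mail game [24], and exponential barriers for long dominance chains appear in [25]. Comparing a price vector with a coordinatewise maximum is the device of Crandall and Tartar [14]. Section 6 uses the convex potential of [10], and its impossibility result rests on manipulation by withholding supply [23].

## 2 Static Market Model

There is a set $N$ of $n\ge2$ sellers. In each round, seller $i$ receives $w_i>0$ units of her good, which cannot be stored, and posts a price $p_i>0$. The buyers demand $x_i(p)>0$ units, where $x$ is continuous. Write $s_i(p)=p_ix_i(p)$ for the desired spending on good $i$. The buyers have total budget one and homothetic preferences, so
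$$\sum_i s_i(p)=1,\qquad s(\lambda p)=s(p)\quad\text{for all }\lambda>0 .$$
As in [1, 16], the revenue of seller $i$ is
$$r_i(p)=p_i\min\{x_i(p),w_i\}=\min\{s_i(p),\,p_iw_i\}.$$
We assume that there are Walrasian prices $p^*$, with $x(p^*)=w$. We call $b_i=p_i^*w_i=s_i(p^*)$ the *Walrasian revenue* of seller $i$.

**Notation:** For a set $J$ of sellers, $r_J$, $s_J$ and $b_J$ denote sums over $J$. Inequalities between vectors, the maximum $\vee$ and the minimum $\wedge$ are coordinatewise. We write $a^+=\max\{a,0\}$ and $d(y,z)=\max_i|\ln y_i-\ln z_i|$. Proofs not given in the text are in the Appendix.

**Definition 1.** The market has *gross substitutes* (GS) if $x_i$ is non-decreasing in $p_j$ for all $j\ne i$. It has *elasticity at most $E$* if $p_i^Ex_i(p)$ is non-decreasing in $p_i$ for every $i$. We always take $E\ge2$.

For example, any population of CES buyers with elasticities of substitution in $[1,E]$ has both properties. We use GS in two forms. The second follows from the first and the budget identity.

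- **(S1)** If $p\le p'$ and $p_i=p'_i$, then $s_i(p)\le s_i(p')$.
- **(S2)** If $p\le p'$ and the two vectors agree outside $J$, then $s_J(p)\ge s_J(p')$.

We also need a standard comparison, a version of which appears in [1].

**Lemma 1.** *In a GS market, $x(p')\ge x(p)/\lambda$ implies $p'\le\lambda p$. In particular, $d(p,p')\le d(x(p),x(p'))$.*

*Proof.* Let $j$ attain $\mu=\max_jp'_j/p_j$. Then $x_j(p)/\lambda\le x_j(p')\le x_j(\mu p)=x_j(p)/\mu$. ∎

**Gain of a Cartel:** An *algorithm* chooses the price of a seller, possibly at random, from the horizon $T$, her own supply, and her own past prices and demands. A *cartel* is any set $C\subseteq N$. A *deviation* of $C$ is any joint strategy of its members. It may depend on the demand function, all supplies, the algorithms of the other sellers, and the entire past.

**Definition 2.** For a profile of algorithms, let
$$\mathrm{Gain}_C=\sup_{\text{deviations of }C}\ \mathbb E\sum_{t=1}^Tr_C(p^t)\ -\ \mathbb E_{\text{no deviation}}\sum_{t=1}^Tr_C(p^t).$$
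In both terms the sellers outside $C$ run their algorithms. The profile is *cartel-proof* if $\mathrm{Gain}_C=o(T)$ for every $C$. It is *Walrasian* if, when nobody deviates, each seller $i$ has expected revenue $b_iT\pm o(T)$.

## 3 Manipulating a Learner

We begin with two examples of what can go wrong. The Modified OGD rule of [1] raises $\ln p_i$ by $t^{-1/2}$ if the seller sold out in round $t$, and lowers it by the same amount otherwise.

**Proposition 1.** *There is a CES duopoly with gross substitutes in which seller 1, facing Modified OGD, can drive the price of seller 2 to $1.5\,p_2^*$ and earn $b_1T+\Omega(T)$.*

Seller 2 has linear regret in this example. Thus the regret bound stated for this rule in [1] needs a restriction on the rivals, and we do not use it. But low regret against fixed prices would not be enough either.

**Proposition 2.** *There are a CES duopoly with gross substitutes and a periodic price sequence on which each seller outperforms every fixed price, while seller 1 earns $b_1T+\Omega(T)$ and the total revenue is $T-\Omega(T)$.*

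## 4 Game Theoretic Analysis

### 4.1 Preliminaries

In this section the algorithms post prices in an interval $I=[p_{\min},p_{\max}]$ that contains every $p_i^*$, where $0<p_{\min}<p_{\max}$. Deviators may post any prices.

**Definition 3.** The *cap regret* of seller $j$ on a random sequence of prices is
$$\mathrm{Cap}_j=\sup_{c\in I}\ \mathbb E\sum_{t=1}^T\big[r_j(p_j^t\wedge c,\,p^t_{-j})-r_j(p^t)\big].$$
The *floor regret* $\mathrm{Floor}_j$ is defined in the same way with $p_j^t\vee c$.

Both are special cases of swap regret, which allows an arbitrary map of the seller's price. A seller can make them $o(T)$ against arbitrary rivals while observing only her revenue. It suffices to run the bandit no-swap-regret algorithm of Blum and Mansour [6] on a geometric grid that is refined slowly with $T$. By (S2), rounding a price down by a factor $1+\delta$ loses at most a fraction $\delta$ of the revenue.

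### 4.2 Revenue of a Cartel

The next lemma bounds the effect of a *joint* deviation by a sum of *unilateral* regrets.

**Lemma 2.** *In a GS market, for every price vector $p$ and every $C\subseteq N$,*
$$r_C(p)-b_C\ \le\ \sum_{j\notin C}\big[r_j(p_j\wedge p_j^*,\,p_{-j})-r_j(p)\big].$$

*Proof.* Let $U=\{i:p_i>p_i^*\}$ be the set of sellers who overprice. Let
$$Z=\{j\in U\setminus C:\ s_j(p_j^*,p_{-j})<b_j\}$$
be those outside the cartel who would not sell out even at their Walrasian price. Obtain $p'$ from $p$ by lowering $p_j$ to $p_j^*$ for all $j\in Z$. By (S2),
$$r_U(p)\le s_U(p)\le s_U(p')=s_{U\setminus Z}(p')+s_Z(p').$$

The vector $p'\vee p^*$ agrees with $p'$ on $U\setminus Z$ and with $p^*$ elsewhere. So (S1) and then (S2) give
$$s_{U\setminus Z}(p')\le s_{U\setminus Z}(p'\vee p^*)\le s_{U\setminus Z}(p^*)=b_{U\setminus Z}.$$

For $j\in Z$, (S1) gives $s_j(p')\le s_j(p_j^*,p_{-j})=r_j(p_j^*,p_{-j})$. For $j\in U\setminus(C\cup Z)$ we have $b_j=r_j(p_j^*,p_{-j})$. Therefore
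$$r_U(p)\le b_{U\cap C}+\sum_{j\in U\setminus C}r_j(p_j^*,p_{-j}).$$

It remains to account for the sellers outside $U$. Such a seller $i\in C$ has $r_i(p)\le p_iw_i\le b_i$, and such a seller $j\notin C$ contributes zero to the sum in the lemma. ∎

Summing over the rounds and taking expectations proves the following.

**Theorem 1.** *In a GS market, for every random sequence of prices and every $C\subseteq N$,*
$$\mathbb E\sum_{t=1}^Tr_C(p^t)\ \le\ b_CT+\sum_{j\notin C}\mathrm{Cap}_j .$$

The proof uses neither homotheticity nor a bound on the elasticity. Note that a single learner is enough to hold the cartel of all the other sellers to its Walrasian revenue.

*Remark 1.* Lemma 2 also covers the log-revenue objective of [1]. Let $a=r_j(p_j\wedge p_j^*,p_{-j})$ and $r=r_j(p)$. Either $a=b_j$ or $r\le a<b_j$, so $a-r\le a\ln(a/r)\le b_j\ln(a/r)$. Hence it is enough to have low cap regret in log-revenue. On log-revenue curves that are concave in $\ln p_j$, online gradient ascent with true, bounded gradients has cap regret $O(\sqrt T)$. This is the proof of [26] with the potential $\frac12((\ln p_j-\ln c)^+)^2$; compare [9].

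### 4.3 Cost of Price Wars

For an equilibrium, we must also show that the learners reach their Walrasian revenues when nobody deviates. The danger here is that they all underprice.

**Theorem 2.** *Consider a GS market with elasticity at most $E$. Let $\beta=\min_ib_i$ and $\lambda=p_{\min}/p_{\max}$. Suppose that all prices lie in $I$ and that all cap and floor regrets are at most $\varepsilon T$, where $0<\varepsilon\le1$. Then every seller $j$ satisfies*
$$\mathbb E\sum_{t=1}^Tr_j(p^t)\ \ge\ \Big(1-\frac{2E}{\beta\lambda}\,\varepsilon^{\gamma}\Big)b_jT,\qquad\gamma=\frac1{2E\ln(nE)} .$$

*Proof.* Let $\mu=\mu(p)=\min_ip_i/p_i^*$. Fix $\theta\in[\lambda,1]$, and put $\theta'=\theta^{1-1/E}\ge\theta$ and $c=\theta'p_j^*$. With $\nu=\min\{\mu,\theta\}$, (S1) and the elasticity bound give
$$s_j(c,p_{-j})\ \ge\ s_j(c,\nu p^*_{-j})\ \ge\ (\nu/\theta')^{E-1}s_j(\nu p^*)\ =\ \theta'b_j(\nu/\theta)^{E-1}.$$
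Since $cw_j=\theta'b_j$, Bernoulli's inequality yields
$$r_j(c,p_{-j})\ \ge\ \theta'b_j\big[1-(E-1)(1-\mu/\theta)^+\big].\tag{1}$$
Also $r_j(p)\le p_jw_j=\theta'b_j\,p_j/c$. Hence
$$r_j(p_j\vee c,p_{-j})-r_j(p)\ \ge\ \theta'b_j\big[(1-p_j/c)^+-(E-1)(1-\mu/\theta)^+\big].\tag{2}$$
This also holds when $p_j\ge c$, because the left side is then zero.

Let $L(\theta)$ be the expected time average of $(1-\mu(p^t)/\theta)^+$. The expected time average of the left side of (2) is at most $\varepsilon$ (it is zero if $c<p_{\min}$). Divide by $\theta'b_j$ and sum over $j$. Since $(1-\mu/\theta')^+\le\sum_j(1-p_j/(\theta'p_j^*))^+$, we get
$$L(\theta')\ \le\ \frac{n\varepsilon}{\beta\lambda}+n(E-1)L(\theta).$$
Let $\theta_m=\lambda^{(1-1/E)^m}$. All prices lie in $I$, so $L(\theta_0)=0$. By induction, $L(\theta_m)\le(nE)^m\varepsilon/(\beta\lambda)$. Moreover, $1-\theta_m\le e^{-m/E}\ln(1/\lambda)$. Thus
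$$L(1)\ \le\ 1-\theta_m+L(\theta_m)\ \le\ \frac{e^{-m/E}}{\lambda}+\frac{(nE)^m\varepsilon}{\beta\lambda}.$$
Take $m=\lfloor\ln(1/\varepsilon)/(2\ln(nE))\rfloor$. Then $e^{-m/E}\le2\varepsilon^\gamma$ and $(nE)^m\varepsilon\le\sqrt\varepsilon\le\varepsilon^\gamma$. As $\beta\le1/2$, we obtain $L(1)\le2\varepsilon^\gamma/(\beta\lambda)$.

Finally, the gain from always posting $p_j^*$ is the sum of the gains from the cap and the floor at $p_j^*$. It is therefore at most $2\varepsilon T$. By (1) with $\theta=1$, the average revenue of $j$ is at least $b_j(1-(E-1)L(1))-2\varepsilon$, which implies the claim. ∎

Subtracting the bound of Theorem 2 from that of Theorem 1 gives the main result of this section.

**Corollary 1.** *In a GS market with elasticity at most $E$, let each seller use any algorithm whose cap and floor regrets are at most $\varepsilon T$ against all strategies of her rivals. Then for every $C$,*
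$$\mathrm{Gain}_C\le\Big(n\varepsilon+\frac{2E}{\beta\lambda}\,\varepsilon^\gamma\Big)T .$$
*In particular, every profile of no-swap-regret algorithms is Walrasian and cartel-proof.*

The small exponent cannot be avoided by any argument that uses only swap regret.

**Theorem 3.** *Let $k\ge225$, and consider the CES duopoly with $s_i\propto p_i^{-k}$ and $w=(\frac12,\frac12)$, whose elasticity is at most $k+1$. For every integer $M\ge2$ and $\varepsilon=k^{-(M-1)/2}$, there is a distribution of prices on $[\frac12,1]^2$ with the following properties. No seller gains more than $\varepsilon$ in expectation by applying any map to her price. Yet each seller $i$ earns at most*
$$\Big(1-\tfrac13\,\varepsilon^{4/(k\ln k)}\Big)b_i .$$

For integer $k$ and $M=k+1$, the regret per round is at most $k^{-k/2}$, and both sellers still lose more than 4% of their revenue. So regret controls exploitation at a linear rate, but it must be exponentially small in the elasticity before it rules out price wars.

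## 5 Learning with Dynamic Supplies

We now show that one classical rule avoids both problems, even when the market changes.

**Dynamic Market Model:** The demand function is fixed, and the supplies $w^1,\dots,w^T$ are arbitrary. A cartel knows the whole sequence in advance, whereas an algorithm learns $w_j^t$ only in round $t$. We write $r^t$, $p^{*,t}$ and $b^t$ for the quantities of round $t$. Set $w^{T+1}=w^T$ and
$$\Delta_t=d(w^{t+1},w^t),\qquad W_T=\sum_{t=1}^T\Delta_t .$$
This is at most the $\ell_1$ variation used in [1]. *Multiplicative tâtonnement* with step size $\eta$ is the rule
$$p_j^{t+1}=p_j^t\,\big(x_j(p^t)/w_j^t\big)^{\eta}.\tag{3}$$
Let $\bar p$ be the vector of prescribed starting prices. Define
$$\rho_1=d(x(\bar p),w^1),\qquad\rho_{t+1}=(1-\eta)\rho_t+\Delta_t .$$
These numbers do not depend on the play, and $\sum_{t\le T}\rho_t\le(\rho_1+W_T)/\eta$.

**Theorem 4.** *Consider a GS market with elasticity at most $E$, and let $0<\eta\le1/E$.*

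*(a) If all sellers follow (3), then $d(x(p^t),w^t)\le\rho_t$ and $d(p^t,p^{*,t})\le\rho_t$. Hence $r_i^t(p^t)\ge e^{-2\rho_t}b_i^t$.*

*(b) If the sellers outside $C$ follow (3), then for arbitrary prices of the sellers in $C$,*
$$\sum_{t=1}^Tr_C^t(p^t)\ \le\ \sum_{t=1}^T\Big[b_C^t+\min\{1,(e^{\rho_t}-1)b_C^t\}-\Psi_t\Big],$$
*where $\Psi_t=\sum_{j\notin C}\big(e^{-\rho_t}p_j^t-p_j^{*,t}\big)^+w_j^t$.*

*(c) For every $C$,*
$$\mathrm{Gain}_C\ \le\ 4(\rho_1+W_T)/\eta .$$
*If $\rho_t\le1$ for all $t$, this bound may be multiplied by $\max_tb_C^t$.*

*Proof.* Let $F^t_j(p)=p_j(x_j(p)/w_j^t)^\eta$. The map $F^t$ is non-decreasing, by GS and the identity $p_jx_j^\eta=p_j^{1-\eta E}(p_j^Ex_j)^\eta$. It fixes $p^{*,t}$, and $F^t(ap)=a^{1-\eta}F^t(p)$ for all $a>0$.

(a) By monotonicity and scaling, $F^t$ contracts the metric $d$ by the factor $1-\eta$. Since $d(F^t(p),p)=\eta\,d(x(p),w^t)$, we get
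$$d(x(p^{t+1}),w^t)\le(1-\eta)\,d(x(p^t),w^t).$$
The triangle inequality and induction give the first bound, and Lemma 1 gives the second.

(b) Define the auxiliary prices
$$\hat p^t=(e^{-\rho_t}p^t)\vee p^{*,t},\qquad\text{so that}\qquad\Psi_t=\sum_{j\notin C}(\hat p_j^tw_j^t-b_j^t).$$
By Lemma 1, $\bar p\le e^{\rho_1}p^{*,1}$, so $\Psi_1=0$.

*The cartel earns little more than the spending on its goods at $\hat p^t$.* Let $i\in C$. If $e^{-\rho_t}p_i^t\ge p_i^{*,t}$, then by (S1),
$$r_i^t(p^t)\le s_i(p^t)=s_i(e^{-\rho_t}p^t)\le s_i(\hat p^t).$$
Otherwise $r_i^t(p^t)\le p_i^tw_i^t\le e^{\rho_t}b_i^t$, while (S1) gives $b_i^t\le s_i(\hat p^t)$. In both cases $r_i^t(p^t)\le s_i(\hat p^t)+(e^{\rho_t}-1)b_i^t$. Since $r^t_C\le1$ as well,
$$r_C^t(p^t)\le s_C(\hat p^t)+\min\{1,(e^{\rho_t}-1)b_C^t\}.\tag{4}$$

*Any excess in this spending lowers $\Psi$.* Let $j\notin C$. By monotonicity and scaling,
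$$e^{-\rho_{t+1}}p_j^{t+1}=e^{-\Delta_t}F_j^t(e^{-\rho_t}p^t)\le e^{-\Delta_t}F_j^t(\hat p^t),\qquad p_j^{*,t}\le F_j^t(\hat p^t).$$
Moreover, $w^{t+1}\le e^{\Delta_t}w^t$, and $p^{*,t+1}\ge e^{-\Delta_t}p^{*,t}$ by Lemma 1. Therefore
$$\begin{aligned}\big(e^{-\rho_{t+1}}p_j^{t+1}-p_j^{*,t+1}\big)^+w_j^{t+1}&\le F_j^t(\hat p^t)\,w_j^t-b_j^t\\&=(\hat p_j^tw_j^t)^{1-\eta}s_j(\hat p^t)^\eta-b_j^t\\&\le(1-\eta)(\hat p_j^tw_j^t-b_j^t)+\eta\,(s_j(\hat p^t)-b_j^t),\end{aligned}$$
where the last step is the AM–GM inequality. Sum over $j\notin C$. Both $s(\hat p^t)$ and $b^t$ sum to one, so
$$\Psi_{t+1}\le(1-\eta)\Psi_t-\eta\,\big(s_C(\hat p^t)-b_C^t\big).$$
Now sum over $t$, and use $\Psi_1=0\le\Psi_{T+1}$. This gives $\sum_ts_C(\hat p^t)\le\sum_t(b_C^t-\Psi_t)$. Together with (4), it proves (b).

(c) By (a) and (b),
$$\mathrm{Gain}_C\le\sum_t\big[\min\{1,(e^{\rho_t}-1)b_C^t\}+2\rho_tb_C^t\big].$$
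Each term is at most $4\rho_t$, and at most $4\rho_tb_C^t$ if $\rho_t\le1$. ∎

In a static market with $\eta=1/E$ and $\rho_1\le1$, the best conceivable manipulation is thus worth at most $4E$ rounds of the manipulator's own Walrasian revenue, however long the market runs. The term $\Psi_t$ says more: a cartel that holds its rivals above the prices $e^{\rho_t}p^{*,t}$ pays for doing so. Since the rule has no memory, the theorem can be applied afresh after any history.

*Remark 2.* Part (a) also bounds the dynamic regret of [1]. By (S2), no price earns more against $p_{-j}$ than $\max\{s_j(p),p_jw_j\}$, and none earns more than one. So the regret against the best reply in a round is at most $\min\{1,|\ln(x_j/w_j)|\}$, which is at most $\rho_t$ when nobody deviates.

This also lets us combine the two sections. In a static market, let each seller follow (3) until $\sum_t|\ln(x_j/w_j)|$ exceeds $\sqrt T$, and then switch to a no-swap-regret algorithm. This adds at most $\sqrt T+1$ to her regret against any rivals. If $\sqrt T\ge\rho_1/\eta$, nobody switches in self-play. The term in $\varepsilon^\gamma$ in Corollary 1 is then replaced by the constant $2\rho_1/\eta$.

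## 6 Beyond Gross Substitutes

We now drop the GS assumption. For homothetic buyers, demand is the gradient of a concave function $G$, namely the budget-weighted sum of the logarithms of their unit expenditure functions (see [10]).

**Definition 4.** A market is *regular* if

1. $x=\nabla G$ for a concave, twice continuously differentiable function $G$;
2. every positive supply vector $w$ has a unique Walrasian price vector $P(w)$; and
3. for some constant $K$, we have $\sum_k|\partial\ln x_j/\partial\ln p_k|\le K$ for all $j$ and $p$.

A regular market is *monotone* if $w'\ge w$ implies $P(w')\le P(w)$.

By Lemma 1, regular GS markets are monotone. For a single buyer with a utility $u$ that is homogeneous of degree one, $P=\nabla\ln u$, so monotonicity says that $\ln u$ is submodular. This allows complements.

**Proposition 3.** *The market of one buyer with utility $u(y)=\big(y_1y_2y_3(y_1+y_2)(y_2+y_3)\big)^{1/5}$ is regular and monotone, and $\partial x_1/\partial p_3<0$ everywhere.*

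In monotone markets, unsold goods take the place of cap regret.

**Lemma 3.** *In a monotone market, for all $p$ and $C$,*
$$r_C(p)-b_C\ \le\ \sum_{j\notin C}p_j\,\big(w_j-x_j(p)\big)^+ .$$

*Proof.* Let $z=(x(p)-w)^+$ and $q=P(w+z)$. The vector $w+z$ dominates both $x(p)$ and $w$, so $q\le p\wedge p^*$. The budget identity gives $q\cdot(w+z)=1$. Hence
$$r_N(p)=1-p\cdot z\ \le\ 1-q\cdot z=q\cdot w\ \le\ b_C+\sum_{j\notin C}p_jw_j .$$
Now subtract $\sum_{j\notin C}r_j(p)$ from both sides. ∎

This suggests raising prices slowly and cutting them quickly. Let $u_j^t=(1-x_j(p^t)/w_j^t)^+$ be the fraction of her supply that seller $j$ fails to sell. Consider the rule
$$p_j^{t+1}=p_j^t\big(1+\eta(\alpha-u_j^t)\big),\qquad\eta=\frac1{4K},\quad0<\alpha\le\frac12 .\tag{5}$$
It needs only the seller's sales, and not the demand that she turns away. Fix $D\ge1$ such that $d(\bar p,p^{*,1})\le\ln D$ and $d(w^t,w^1)\le\ln D$ for all $t$.

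**Lemma 4.** *If the sellers in a set $H$ follow (5), then whatever the others do,*
$$\sum_{t=1}^T\sum_{j\in H}p_j^tw_j^tu_j^t\ \le\ R_1:=2D^2\Big(\alpha T+\frac{1+W_T}{\eta}\Big).$$

**Lemma 5.** *If all sellers in a regular market follow (5), then*
$$\sum_{t=1}^T\big(1-r_N^t(p^t)\big)\ \le\ R_2:=\frac{4D^2(1+W_T)}{\eta\alpha}.$$

**Theorem 5.** *In a monotone market, let all sellers use (5) with $\alpha=\min\{\frac12,\sqrt{(1+W_T)/(\eta T)}\}$. Then for every $C$,*
$$\mathrm{Gain}_C\ \le\ 20D^2\sqrt{KT(1+W_T)} .$$
*When nobody deviates, the same bound holds for $\big|\sum_t(r_C^t(p^t)-b_C^t)\big|$.*

*Proof.* If the square root in the definition of $\alpha$ exceeds $1/2$, the bound exceeds $T$ and there is nothing to prove. Otherwise $R_1\le3D^2\alpha T$ and $R_2=4D^2\alpha T$.

By Lemmas 3 and 4, any cartel $C$ earns at most $\sum_tb_C^t+R_1$, whether or not it deviates. Apply this to $N\setminus C$ and use Lemma 5. It follows that $C$ earns at least $\sum_tb_C^t-R_1-R_2$ when nobody deviates. Both quantities in the theorem are therefore at most $2R_1+R_2\le10D^2\alpha T$. ∎

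If no bound on $W_T$ is known, tuning $\alpha$ as if $W_T=0$ replaces the factor $\sqrt{1+W_T}$ by $1+W_T$. We now show that no algorithms at all work outside this class of markets.

**Theorem 6.** *A regular market is monotone if and only if some profile of algorithms is Walrasian and cartel-proof for every constant supply vector. This remains true if the algorithms know the demand function and observe all past prices.*

*Proof.* If the market is monotone, apply Theorem 5 with $\bar p=(1,\dots,1)$.

Otherwise there are $w'\le w$ and a seller $j$ with $P_j(w')<P_j(w)$. By changing one coordinate at a time, we may assume that $w$ and $w'$ differ only in coordinate $i$. Concavity of $G$ gives $(P(w)-P(w'))\cdot(w-w')\le0$, so $i\ne j$.

Take any profile that is Walrasian for both $w$ and $w'$. Let the true supply be $w$, and let $C=N\setminus\{j\}$. Seller $i$ gives her algorithm the input $w_i'$, and the other members change nothing. The prices then have the same distribution as in honest play under $w'$, and the extra supply cannot lower any revenue. So $C$ earns at least $(1-P_j(w')w_j)T-o(T)$. Without deviating it earns $(1-P_j(w)w_j)T\pm o(T)$. Hence $\mathrm{Gain}_C=\Omega(T)$. ∎

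Gross substitutes still occupy a special place. They are exactly the markets in which the guarantee survives the arrival of new Cobb–Douglas buyers.

**Corollary 2.** *Let $x$ be a regular market. For $0<\tau<1$, let $x^\tau_j(p)=\tau x_j(p)+(1-\tau)/(np_j)$. Then $x$ is GS if and only if every market $x^\tau$ admits a profile as in Theorem 6.*

## 7 Conclusion

We showed that in gross substitutes markets, learning to price is close to optimal for every seller and every cartel, even when the reactions of the rivals are taken into account. This holds for all no-swap-regret algorithms, and for tâtonnement it holds with a total error that depends only on the initial mismatch, the elasticity and the drift of the supplies. Among regular markets, monotonicity of equilibrium prices is the exact condition for such a guarantee.

Several questions remain. We do not know whether the rate in Theorem 5 is optimal for rules without memory. The impossibility in Theorem 6 uses a cartel of $n-1$ sellers, and the exact domain for deviations by a single seller is open. Finally, as in [1], our sellers have no production costs or storage, and rationed buyers do not spend their money elsewhere. It would be interesting to relax these assumptions.

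# APPENDIX

## A Manipulating a Learner

*Proof of Proposition 1.* Let $s_2(p)=1/(1+9(p_2/p_1)^4)$ and $w=(0.9,0.1)$. Then $p^*=(1,1)$ and $b_1=0.9$. The rule of seller 2 is deterministic, so seller 1 can predict $p_2^t$. She plays as follows.

- If $p_2^t<1.5$, she posts $(27/17)^{1/4}p_2^t$. Then $s_2=0.15>p_2^tw_2$, so seller 2 raises her price. Seller 1 earns $0.85$ whenever $p_2^t\ge1$.
- If $p_2^t\ge1.5$, she posts $1.1$. Then $s_2<0.04$, so seller 2 lowers her price. Seller 1 earns at least $0.96$.

Thus $q_t=\ln(p_2^t/1.5)$ moves up by $t^{-1/2}$ when it is negative and down by the same amount otherwise. It is bounded and tends to zero. The number of raises minus the number of cuts is $\sum_t\sqrt t\,(q_{t+1}-q_t)$, which is $O(\sqrt T)$ by summation by parts. So each case occurs $T/2\pm o(T)$ times, and seller 1 earns at least $0.905T-o(T)$.

Seller 2 earns at most $0.095T+o(T)$. Since eventually $p_1^t\ge1$, the fixed price $1$ would have earned her $0.1T-o(T)$. ∎

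*Proof of Proposition 2.* Let $s_i\propto p_i^{-k}$ and $w=(\frac12,\frac12)$. Cycle through the price vectors $(1,1)$, $(0.9,0.9)$ and $(1.15,h)$, where $h$ is chosen so that $s_1=0.575$. Note that $h\to1.15$ as $k\to\infty$. Over one cycle the sellers earn $1.525$ and $1.375$, while the Walrasian revenue is $1.5$ each.

Consider what either seller would earn over one cycle at a fixed price $c$. If $c\le0.91$, it is at most $3c/2\le1.365$. If $0.91<c\le1.2$, she sells almost nothing against the price $0.9$, so it is at most $1.2+o(1)$. If $c>1.2$, it is $o(1)$. The error terms tend to zero uniformly in $c$ as $k\to\infty$, so any large $k$ works. ∎

## B Cost of Price Wars

*Proof of Theorem 3.* Here $p^*=(1,1)$ and $b_i=\frac12$. A seller who posts $a$ against the price $z$ earns
$$R(a,z)=\min\{a/2,\,S(a,z)\},\qquad S(a,z)=\frac1{1+(a/z)^k}.$$
Her best reply is the price at which the two terms are equal. Define $1>z_0>z_1>\cdots$ by
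$$\ln(1/z_0)=e^{-2M/k}\ln2,\qquad(z_m/z_{m+1})^k=2/z_m-1 .$$
Then $S(z_m,z_{m+1})=z_m/2$, so $z_m$ is the best reply to $z_{m+1}$. From $2/z-1\le z^{-2}$ we get $\ln(1/z_{m+1})\le(1+2/k)\ln(1/z_m)$. Hence $z_m\ge\frac12$ and $(z_m/z_{m+1})^k\le3$ for all $m\le M$.

Let $\pi=15/k\le k^{-1/2}$. Draw $m\in\{0,\dots,M-1\}$ with probability proportional to $\pi^m$, and assign $z_m$ and $z_{m+1}$ to the two sellers in uniformly random order. We claim that every assigned price except $z_M$ is optimal against the conditional distribution of the rival's price.

This is clear for $z_0$. A seller who is assigned $z_m$, with $0<m<M$, maximizes
$$f(a)=R(a,z_{m-1})+\pi R(a,z_{m+1}).$$
Let $\bar a$ be the best reply to $z_{m-1}$. Since $z_{m-1}<1$, we have $z_{m-1}<\bar a<1$. For $a\le z_m$, the function $f(a)=(1+\pi)a/2$ is increasing. For $a\ge\bar a$, both of its terms are decreasing.

On $[z_m,\bar a]$ we have $f(a)=a/2+\pi S(a,z_{m+1})$. There $S(a,z_{m-1})\ge a/2\ge\frac14$, so $(a/z_{m-1})^k\le3$. Hence $y=(a/z_{m+1})^k$ lies in $[1,27]$, and
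$$f'(a)=\frac12-\frac{\pi k}{a}\cdot\frac{y}{(1+y)^2}\ \le\ \frac12-15\cdot\frac{27}{784}\ <\ 0 .$$
This proves the claim.

A seller is assigned $z_M$ with probability at most $\pi^{M-1}\le\varepsilon$, and revenues lie in $[0,1]$. So no map gains more than $\varepsilon$. On the other hand, every revenue is at most $z_0b_i$. Since $1-2^{-v}\ge v/2$ for $v\in[0,1]$,
$$1-z_0\ \ge\ \tfrac12e^{-2M/k}\ \ge\ \tfrac13e^{-2(M-1)/k}\ =\ \tfrac13\,\varepsilon^{4/(k\ln k)} .\qquad∎$$

## C Beyond Gross Substitutes

*Proof of Proposition 3.* The function $\ln u$ is a positive combination of logarithms of non-negative linear forms, so $P=\nabla\ln u$ is non-increasing. The matrix
$$Q=-\operatorname{diag}(y)\,\nabla^2\ln u(y)\,\operatorname{diag}(y)$$
has all eigenvalues at least $\frac15$. For every $p>0$, the function $p\cdot y-\ln u(y)$ has a unique minimizer in the open orthant, and this minimizer is $x(p)$. The minimum value $G(p)$ is smooth and concave, and $\nabla G=x$.

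Differentiating $P(x(p))=p$ gives $\partial\ln x_j/\partial\ln p_k=-(Q^{-1})_{jk}\,s_k$. The entries of $Q^{-1}$ are at most $5$ in absolute value, so we may take $K=5$. Finally, $Q_{13}=0$ and $Q_{12},Q_{23}>0$, so $(Q^{-1})_{13}=Q_{12}Q_{23}/\det Q>0$. ∎

*Proof of Lemma 4.* Let $Y_t=\sum_{j\in H}p_j^tw_j^1$, so that $Y_1\le D$. The update factor in (5) equals $1-\eta(1-\alpha)+\eta(1-u_j^t)$. Also $p_j^tw_j^1(1-u_j^t)\le D\,r_j^t(p^t)$, and revenues sum to at most one. Hence $Y_{t+1}\le(1-\eta/2)Y_t+\eta D$, and $Y_t\le2D$ by induction. Consequently,
$$V_t:=\sum_{j\in H}p_j^tw_j^t\le2D^2,\qquad\sum_{j\in H}p_j^{t+1}(w_j^{t+1}-w_j^t)\le(1-e^{-\Delta_t})V_{t+1}\le2D^2\Delta_t .\tag{6}$$
By (5) and (6),
$$V_{t+1}\le V_t+\eta\alpha V_t-\eta\sum_{j\in H}p_j^tw_j^tu_j^t+2D^2\Delta_t .$$
Sum over $t$ and use $0\le V_t\le2D^2$. ∎

*Proof of Lemma 5.* We use the potential $\Phi_t(p)=(1-\alpha)\,p\cdot w^t-G(p)$.

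*Decrease in one round.* Drop the index $t$, and put
$$v_j=p_jw_j,\qquad g_j=x_j/w_j-1+\alpha,\qquad\delta_j=\min\{g_j,\alpha\}=\alpha-u_j .$$
The price change is $h_j=\eta p_j\delta_j$, with $|\delta_j|\le1$, and $\nabla\Phi(p)\cdot h=-\eta\sum_jv_jg_j\delta_j$.

Let $p'$ lie on the segment from $p$ to $p+h$. The matrix $\nabla x$ is symmetric. Applying $2|ab|\le a^2+b^2$ to the ratios $h_j/p'_j$, and then the bound $K$, gives
$$|h^\top\nabla x(p')\,h|\ \le\ K\sum_j\frac{x_j(p')}{p'_j}\,h_j^2 .$$
We have $x_j(p')\le(1-\eta)^{-K}x_j(p)$ and $p'_j\ge(1-\eta)p_j$. Homotheticity forces $K\ge1$, so $(1-\eta)^{K+1}\ge1-(K+1)\eta\ge\frac12$. The right side above is therefore at most $2K\eta^2\sum_js_j\delta_j^2$.

Next, $s_j\delta_j^2\le v_jg_j\delta_j$. Indeed, if $g_j\le\alpha$, then $s_j\le v_j$ and $\delta_j=g_j$. If $g_j>\alpha$, then $\delta_j=\alpha$ and $s_j\alpha=v_j\big((1-\alpha)\alpha+\alpha g_j\big)\le v_jg_j$.

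Every term $v_jg_j\delta_j$ is non-negative, and it is at least $\alpha(s_j-v_j)$ when $s_j>v_j$. So Taylor's theorem and $K\eta=\frac14$ give
$$\Phi(p)-\Phi(p+h)\ \ge\ \frac\eta2\sum_jv_jg_j\delta_j\ \ge\ \frac{\eta\alpha}2\sum_j(s_j-v_j)^+\ =\ \frac{\eta\alpha}2\big(1-r_N(p)\big).$$

*Range of the potential.* Write $p^*=p^{*,1}$. The function $G$ is increasing, and the budget identity gives $G(ap)=G(p)+\ln a$. Hence
$$\Phi_1(\bar p)\le D+\ln D-G(p^*).$$
For any $p$, let $a=p\cdot w^1$. Concavity gives $G(p/a)\le G(p^*)+w^1\cdot(p/a-p^*)=G(p^*)$. Hence for every $t$,
$$\Phi_t(p)\ \ge\ \frac a{2D}-\ln a-G(p^*)\ \ge\ -\ln D-G(p^*).$$
Thus $\Phi_1(p^1)-\Phi_{T+1}(p^{T+1})\le D+2\ln D\le2D^2$.

*Summation.* By (6) with $H=N$, we have $\Phi_{t+1}(p^{t+1})-\Phi_t(p^{t+1})\le2D^2\Delta_t$. Summing the decreases over all rounds gives
$$\frac{\eta\alpha}2\sum_{t=1}^T\big(1-r_N^t(p^t)\big)\le2D^2(1+W_T).\qquad∎$$

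*Proof of Corollary 2.* We first check that $x^\tau$ is regular. It is the gradient of the strictly concave function $G^\tau=\tau G+\frac{1-\tau}n\sum_j\ln p_j$. As in the previous proof, $G(p)\le G(P(w))+\ln(p\cdot w)$. So $p\cdot w-G^\tau(p)$ tends to infinity at the boundary of the orthant and at infinity, and it has a unique critical point. The elasticities of $x^\tau$ are averages of those of its two summands, so they obey the same bound $K$.

If $x$ is GS, then so is $x^\tau$, which is therefore monotone. Otherwise, fix $p$ and $i\ne j$ with $\partial x_j/\partial p_i<0$. Let $\Lambda=\operatorname{diag}\big(np_k^2/(1-\tau)\big)$. Then $\nabla x^\tau(p)=-\Lambda^{-1}+\tau\nabla x(p)$, and as $\tau\to0$ its inverse is
$$-\Lambda-\tau\,\Lambda\,\nabla x(p)\,\Lambda+O(\tau^2).$$
The $(j,i)$ entry is positive for small $\tau$. By the inverse function theorem, additional supply of good $i$ then raises the Walrasian price of good $j$, so $x^\tau$ is not monotone. In both cases the claim follows from Theorem 6. ∎
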